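# A Short Convergence Proof for the Two-Step Proximal Point Algorithm for Nonconvex Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Iusem, Lara, Marcavillaca and Yen for their two-step proximal point algorithm in Hilbert spaces. The theorem concerns continuous pseudomonotone bifunctions that are strongly quasiconvex in the second argument with modulus $\gamma$ and satisfy a Lipschitz-type condition with constant $\eta<\gamma/12$. A single elementary estimate shows that, for the original range of regularization parameters, both steps contract the distance to the solution. This yields strong convergence, summability of the residuals and the linear rate. For a suitable range of parameters, the same argument gives convergence whenever $\eta<\gamma/2$. We also show that an intermediate inequality of the original proof, which our argument avoids, can fail.

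**Keywords:** Proximal point methods; Equilibrium problems; Strong quasiconvexity; Extragradient method; Linear convergence.

## 1 Introduction

Equilibrium problems go back to the minimax inequality of Ky Fan [4] and give a common language for minimization, variational inequalities and fixed point problems [1]. For bifunctions that are convex in the second argument, a standard solution method is the extension in [15] of Korpelevich's extragradient algorithm [8], which solves two proximal subproblems per iteration.

Proximal methods remain useful when convexity is replaced by Polyak's strong quasiconvexity [14], although the subproblems may then have several solutions. Lara [9] treated minimization problems, and Iusem and Lara [6] gave a one-step method for equilibrium problems; see [5] for a survey. Iusem, Lara, Marcavillaca and Yen [7] then proposed the two-step method studied here. Their main result [7, Theorem 3.1 and Corollary 3.1] asserts strong and linear convergence in Hilbert spaces. It requires $12\eta<\gamma$, where $\gamma$ is the modulus of strong quasiconvexity and $\eta$ the Lipschitz-type constant, and parameters $\beta_k$ in a compact subinterval of $]\frac{1}{\gamma-8\eta},\frac{1}{4\eta}[$.

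The closest later work is that of Després and Pischke [2, 3], which builds on [13]. They give elementary proofs with explicit rates for the one-step method in Hadamard spaces and for its relaxed-inertial variant on Hadamard manifolds. Those algorithms differ from the two-step method, for which we know of no proof other than the one in [7].

That proof imports a proximal inequality, distinguishes four cases, merges the four resulting estimates and sums over the iterations. We replace these steps by one estimate, proved directly from the definitions, and one sign test. Two choices make this possible:

- We apply the Lipschitz-type condition *before* strong quasiconvexity. The maximum in the definition of quasiconvexity is then zero.
- We compare a proximal point with the point at fraction $2\eta\beta_k$ of a segment, rather than with the midpoint. The regularization term then absorbs the error caused by changing the first argument of the bifunction.

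We recover all the conclusions of the theorem, with the same rate and for every choice of minimizers in the subproblems. The argument also closes a gap: one of the four estimates in [7] can fail, and so can the merged one (Example 4.1).

Several ingredients are known. Comparing a proximal point with points of a segment is the idea behind [9, Proposition 7]. Testing the first subproblem at the next iterate and the second at the solution is the usual extragradient pattern [7, 8, 15]. The distance condition in our Lemma 3.1(b) resembles the relative-error criterion of Solodov and Svaiter [16], which was adapted to strongly quasiconvex minimization in [10].

Section 2 fixes the notation, Section 3 contains the algorithm and the complete proof, and Section 4 compares this proof with the original one.

## 2 Preliminaries and Basic Definitions

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$. For $u,w,x\in\mathcal H$ and $\lambda\in[0,1]$, expanding the squares gives

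$$\|(1-\lambda)u+\lambda w-x\|^2=(1-\lambda)\|u-x\|^2+\lambda\|w-x\|^2-\lambda(1-\lambda)\|u-w\|^2. \tag{2.1}$$

A function $h:K\to\mathbb R$ is *strongly quasiconvex* with modulus $\gamma>0$ if, for all $u,w\in K$ and $\lambda\in[0,1]$,

$$h((1-\lambda)u+\lambda w)\le\max\{h(u),h(w)\}-\lambda(1-\lambda)\frac\gamma2\|u-w\|^2. \tag{2.2}$$

A bifunction $f:K\times K\to\mathbb R$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in K$.

For $\beta>0$ and $v,x\in K$, we write

$$P_\beta(v,x):=\operatorname*{argmin}_{w\in K}\left\{f(v,w)+\frac1{2\beta}\|w-x\|^2\right\}.$$

## 3 The Algorithm

The solution sets of the equilibrium problem for $f$ and of its dual are, respectively,

$$S(K,f):=\{\overline x\in K: f(\overline x,y)\ge0,\ \forall\,y\in K\},$$

$$S_d(K,f):=\{\overline x\in K: f(y,\overline x)\le0,\ \forall\,y\in K\}.$$

We number the assumptions as in [7].

$(A0)$ $f$ vanishes on the diagonal of $K\times K$.

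$(A1)$ $f$ is continuous on $K\times K$.

$(A2)$ $f$ is pseudomonotone.

$(A3)$ All the functions $f(x,\cdot)$, $x\in K$, are strongly quasiconvex with modulus $\gamma>0$.

$(A4)$ For some $\eta>0$ and all $x,y,z\in K$,

$$f(x,z)-f(x,y)\le f(y,z)+\eta\left(\|x-y\|^2+\|y-z\|^2\right).$$

$(A5)$ $12\eta<\gamma$.

Assumption $(A4)$ is Mastroeni's Lipschitz-type condition [11]. A further compactness-type assumption, called $(A3^*)$ in [7], will not be needed.

**Algorithm 1** (the two-step method of [7])

**Step 0.** Choose $x^0\in K$ and positive numbers $\{\beta_k\}_k$. Set $k=0$.

**Step 1.** Choose $y^k\in P_{\beta_k}(x^k,x^k)$.

**Step 2.** Stop if $y^k=x^k$. Otherwise choose $x^{k+1}\in P_{\beta_k}(y^k,x^k)$.

**Step 3.** Increase $k$ by one and return to Step 1.

If the algorithm stops at iteration $k$, we set $x^j=y^j=x^k$ for all $j>k$. The parameter rule of [7] is that, for some $\varepsilon>0$,

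$$\frac1{\gamma-8\eta}+\varepsilon\le\beta_k\le\frac1{4\eta}-\varepsilon,\quad\forall\,k\ge0. \tag{3.1}$$

**Remark 3.1.** As in [7, Theorem 3.1], the iterates and a point of $S_d(K,f)$ are given in the hypotheses below. Both are known to exist under $(A0)$–$(A3)$. Indeed, $S(K,f)\neq\emptyset$ by [2, Theorem 3.9], and $S(K,f)\subseteq S_d(K,f)$ by $(A2)$. The subproblems are solvable because a continuous strongly quasiconvex function on $K$ is weakly lower semicontinuous and, by [12, Theorem 4.2], coercive. Our proofs do not use these existence results.

The analysis rests on the following estimate, in which

$$q(\beta):=(1-2\eta\beta)(1+\gamma\beta)-(2\eta\beta)^2.$$

**Lemma 3.1.** *Suppose that $(A0)$, $(A3)$ and $(A4)$ hold and that $0<2\eta\beta<1$. Let $v,w,x\in K$ and $u\in P_\beta(v,x)$. Assume that either*

*(a) $f(v,w)\le f(v,u)$, or*

*(b) $f(u,w)\le0$ and $\|u-v\|\le\|u-x\|$.*

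*Then $q(\beta)\|u-w\|^2\le\|x-w\|^2$.*

*Proof.* Put $\lambda:=2\eta\beta$, $m:=(1-\lambda)u+\lambda w\in K$ and $d:=\|u-w\|$. Since $u$ is a minimizer,

$$\|u-x\|^2-\|m-x\|^2\le2\beta\,\big(f(v,m)-f(v,u)\big).$$

Using (2.1) and dividing by $\lambda$, we get

$$\|u-x\|^2+(1-\lambda)d^2\le\|x-w\|^2+\frac{f(v,m)-f(v,u)}{\eta}. \tag{3.2}$$

Under (b), we have $\max\{f(u,u),f(u,w)\}=0$. Thus $(A4)$, followed by (2.2) for $f(u,\cdot)$, gives

$$\begin{aligned}
\frac{f(v,m)-f(v,u)}{\eta}&\le\|u-v\|^2+\lambda^2d^2+\frac{f(u,m)}{\eta}\\
&\le\|u-x\|^2+\lambda^2d^2-(1-\lambda)\gamma\beta d^2.
\end{aligned} \tag{3.3}$$

Under (a), inequality (2.2) for $f(v,\cdot)$ bounds the same quotient by $-(1-\lambda)\gamma\beta d^2$, so the final bound in (3.3) holds again.

Inserting this bound in (3.2) cancels $\|u-x\|^2$ and leaves $\big((1-\lambda)(1+\gamma\beta)-\lambda^2\big)d^2\le\|x-w\|^2$. □

It follows that both steps of the algorithm move closer to the solution.

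**Proposition 3.1.** *Suppose that $(A0)$, $(A3)$ and $(A4)$ hold and that $\overline x\in S_d(K,f)$. Let $\{x^k\}_k$ and $\{y^k\}_k$ be generated by Algorithm 1, with $2\eta\beta_k<1<q(\beta_k)$ for all $k$. Then*

$$q(\beta_k)\max\left\{\|y^k-\overline x\|^2,\|x^{k+1}-\overline x\|^2\right\}\le\|x^k-\overline x\|^2,\quad\forall\,k\ge0. \tag{3.4}$$

*If the algorithm stops at iteration $k$, then $x^k=\overline x$.*

*Proof.* Write $x,y,z$ for $x^k,y^k,x^{k+1}$, and recall that $f(\cdot,\overline x)\le0$ on $K$.

Lemma 3.1(b) with $(v,u,w)=(x,y,\overline x)$ gives the bound for $y$. If $y=x$, this bound forces $x=\overline x$, and (3.4) is trivial from then on. Otherwise $z\in P_{\beta_k}(y,x)$, and we look at the sign of $f(y,z)$.

If $f(y,z)\ge0$, then $f(y,\overline x)\le f(y,z)$. Lemma 3.1(a) with $(v,u,w)=(y,z,\overline x)$ gives the bound for $z$.

If $f(y,z)<0$, then Lemma 3.1(b) with $(v,u,w)=(x,y,z)$ gives $\|z-y\|\le\|z-x\|$. Hence Lemma 3.1(b) also applies with $(v,u,w)=(y,z,\overline x)$, and it gives the bound for $z$. □

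We now obtain [7, Theorem 3.1] together with the rate of [7, Corollary 3.1]. As in the proof of that corollary, the constant refers to squared distances.

**Theorem 3.1.** *Suppose that $(A0)$–$(A5)$ hold and that $\overline x\in S_d(K,f)$. Let $\{x^k\}_k$ and $\{y^k\}_k$ be generated by Algorithm 1 with parameters satisfying (3.1), and put $\rho:=[1+(\gamma/2-4\eta)\varepsilon]^{-1}<1$. Then*

$$\max\left\{\|y^k-\overline x\|^2,\|x^{k+1}-\overline x\|^2\right\}\le\rho\,\|x^k-\overline x\|^2,\quad\forall\,k\ge0. \tag{3.5}$$

*Moreover,*

$$\sum_{k=0}^{+\infty}\big((\gamma-8\eta)\beta_k-1\big)\left(\|x^{k+1}-\overline x\|^2+\|x^{k+1}-y^k\|^2\right)<+\infty, \tag{3.6}$$

$$\sum_{k=0}^{+\infty}(1-4\eta\beta_k)\|x^k-y^k\|^2<+\infty, \tag{3.7}$$

$$\lim_{k\to+\infty}\|x^{k+1}-\overline x\|=\lim_{k\to+\infty}\|x^{k+1}-y^k\|=\lim_{k\to+\infty}\|x^k-y^k\|=0. \tag{3.8}$$

*Both sequences converge strongly to $\overline x$, and $S(K,f)=S_d(K,f)=\{\overline x\}$.*

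*Proof.* By (3.1), $2\eta\beta_k<\frac12$, and so

$$q(\beta_k)\ge\frac{1+\gamma\beta_k}2-\eta\beta_k\ge\frac{1+(\gamma-8\eta)\beta_k}2\ge\frac1\rho>1.$$

Thus Proposition 3.1 gives (3.5). Consequently $x^k$, $y^k$ and $x^{k+1}$ lie within distance $\rho^{k/2}\|x^0-\overline x\|$ of $\overline x$. This proves strong convergence and (3.8). It also proves (3.6) and (3.7), since the weights are positive and bounded and each squared distance is at most $4\rho^k\|x^0-\overline x\|^2$.

The same argument applies to every point of $S_d(K,f)$, so $S_d(K,f)=\{\overline x\}$ by uniqueness of limits. By $(A2)$, $S(K,f)\subseteq S_d(K,f)$.

The reverse inclusion is the standard Minty argument (cf. [17, Lemma 1]). Given $y\in K\setminus\{\overline x\}$ and $t\in\,]0,1[$, put $y_t:=(1-t)\overline x+ty$. By $(A0)$ and $(A3)$,

$$0=f(y_t,y_t)<\max\{f(y_t,\overline x),f(y_t,y)\}.$$

Since $f(y_t,\overline x)\le0$, we have $f(y_t,y)>0$. Letting $t\to0$ and using $(A1)$ gives $f(\overline x,y)\ge0$. □

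Proposition 3.1 uses neither $(A5)$ nor the lower bound in (3.1), so it also covers a larger range of parameters.

**Corollary 3.1.** *Suppose that $(A0)$, $(A3)$ and $(A4)$ hold with $2\eta<\gamma$, and that $\overline x\in S_d(K,f)$. Let $\{x^k\}_k$ and $\{y^k\}_k$ be generated by Algorithm 1 with*

$$b:=\sup_k\beta_k<\frac{\gamma-2\eta}{2\eta(\gamma+2\eta)},\qquad\sum_{k=0}^{+\infty}\beta_k=+\infty.$$

*Then both sequences converge strongly to $\overline x$. If $\inf_k\beta_k>0$, then (3.5) holds with some $\rho<1$.*

*Proof.* We have $2\eta b<1$ and $c:=\gamma-2\eta-2\eta(\gamma+2\eta)b>0$. Expanding $q$ gives

$$q(\beta_k)=1+\beta_k\big(\gamma-2\eta-2\eta(\gamma+2\eta)\beta_k\big)\ge1+c\beta_k.$$

Both claims follow from (3.4), since $\prod_k(1+c\beta_k)=+\infty$. □

## 4 Comparison with the Original Argument

The proof in [7] passes through the inequality

$$\begin{aligned}
&\left(\frac{1+\gamma\beta_k}2-4\eta\beta_k\right)\left(\|x^{k+1}-\overline x\|^2+\|x^{k+1}-y^k\|^2\right)\\
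&\qquad+(1-4\eta\beta_k)\|x^k-y^k\|^2\le\|x^k-\overline x\|^2,
\end{aligned} \tag{4.1}$$

which is stated in [7, Proposition 3.3] and derived from the four cases of [7, Proposition 3.2]. Case (c) there uses $f(y^k,x^{k+1})\le0$, but the result cited for this concerns $f(x^k,y^k)$. Both this sign condition and (4.1) can fail.

**Example 4.1.** Let $\mathcal H=\mathbb R$, $K=[0,1]$ and

$$h(t):=\max\left\{t-\frac{t^2}2,\ \frac{3t}4\right\},\qquad f(x,y):=h(y)-h(x).$$

We have $h'(t)=1-t$ on $]0,\frac12[$ and $h'(t)=\frac34$ on $]\frac12,1[$, so $h'(t)\ge\frac34t$ on both intervals. For $0\le s<t\le1$ and $m=(1-\lambda)t+\lambda s$ with $\lambda\in[0,1]$, it follows that

$$h(t)-h(m)\ge\frac34\,m(t-m)\ge\frac34(m-s)(t-m)=\frac34\lambda(1-\lambda)(t-s)^2.$$

Thus $(A3)$ holds with $\gamma=\frac32$. Assumptions $(A0)$–$(A2)$ are immediate, $(A4)$ holds for every $\eta>0$, and $(A3^*)$ is automatic in finite dimensions. The solution is $\overline x=0$. With $\eta=\frac1{32}$, $\varepsilon=\frac15$ and $\beta_k=1$, conditions $(A5)$ and (3.1) hold as well.

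Take $x^0=1$. Up to additive constants, both subproblems of the first iteration minimize $h(t)+\frac12(t-1)^2$. This function equals $\frac12$ on $[0,\frac12]$ and is larger on $]\frac12,1]$. We may therefore choose $y^0=0$ and $x^1=\frac12$. Then $f(y^0,x^1)=\frac38>0$, and the left-hand side of (4.1) is

$$\frac98\left(\frac14+\frac14\right)+\frac78=\frac{23}{16}>1=|x^0-\overline x|^2.$$

Hence a proof covering every choice of minimizers cannot rely on (4.1). In Proposition 3.1, the situation $f(y^k,x^{k+1})>0$ is the easier of the two alternatives, because only the distance to $\overline x$ is estimated. The residuals are bounded afterwards by the triangle inequality.

## 5 Conclusions

The convergence theorem of [7] and its linear rate hold under the original hypotheses, although the intermediate inequality (4.1) can fail. They follow from Lemma 3.1 and the sign of $f(y^k,x^{k+1})$. For the parameters of Corollary 3.1, the same proof gives strong convergence under the weaker condition $2\eta<\gamma$.

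## References

[1] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student*, **63**, 123–145, (1994).

[2] L.M. Després, N. Pischke, On strongly quasiconvex pseudomonotone equilibrium problems in Hadamard spaces, arXiv:2606.27563, (2026).

[3] L.M. Després, N. Pischke, A relaxed-inertial proximal point algorithm for strongly quasiconvex equilibrium problems on Hadamard manifolds, arXiv:2607.19164, (2026).

[4] K. Fan, A minimax inequality and applications. In O. Shisha (ed.), "Inequalities III", pp. 103–113. Academic Press, New York, (1972).

[5] S.-M. Grad, F. Lara, R.T. Marcavillaca, Strongly quasiconvex functions: what we know (so far), arXiv:2410.23055, (2024).

[6] A. Iusem, F. Lara, Proximal point algorithms for quasiconvex pseudomonotone equilibrium problems, *J. Optim. Theory Appl.*, **193**, 443–461, (2022).

[7] A. Iusem, F. Lara, R.T. Marcavillaca, L.H. Yen, A two-step proximal point algorithm for nonconvex equilibrium problems with applications to fractional programming, manuscript dated July 2, 2024. All numbering and comments above refer to this version.

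[8] G. Korpelevich, The extragradient method for finding saddle points and other problems, *Matecon*, **12**, 747–756, (1976).

[9] F. Lara, On strongly quasiconvex functions: existence results and proximal point algorithms, *J. Optim. Theory Appl.*, **192**, 891–911, (2022).

[10] M. Marques Alves, S.-M. Grad, T. Pinta, On the hybrid proximal extragradient and Tseng's modified forward-backward-forward algorithms in set-constrained and composite strongly quasiconvex optimization, arXiv:2612.18525, (2026).

[11] G. Mastroeni, On auxiliary principle for equilibrium problems, *Publ. Dip. Mat. Univ. Pisa*, **3**, 1244–1258, (2000).

[12] N.M. Nam, J. Sharkansky, On strong quasiconvexity of functions in infinite dimensions, arXiv:2409.17450, (2024).

[13] N. Pischke, On the proximal point algorithm for strongly quasiconvex functions in Hadamard spaces, arXiv:2411.06910, (2024).

[14] B.T. Polyak, Existence theorems and convergence of minimizing sequences in extremum problems with restrictions, *Soviet Math. Dokl.*, **7**, 72–75, (1966).

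[15] T.D. Quoc, L.D. Muu, N.V. Hien, Extragradient algorithms extended to equilibrium problems, *Optimization*, **57**, 749–776, (2008).

[16] M.V. Solodov, B.F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, *Set-Valued Anal.*, **7**, 323–345, (1999).

[17] L.H. Yen, L.D. Muu, An extragradient algorithm for quasiconvex equilibrium problems without monotonicity, *J. Global Optim.*, DOI: 10.1007/s10898-023-01291-y, (2023).
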